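# BOUNDED HOMOTOPIES THROUGH LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS: EXISTENCE, OPTIMAL START PROBLEMS, AND UNCOMPUTABLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson, Billups, Mitchell, and Easterling asked for a homotopy tailored to linear programs with linear complementarity constraints (LPCCs), starting from an LPCC with a unique solution and having bounded zero curves. This paper determines when such a homotopy exists, under the following reading. Every intermediate problem is an LPCC whose linear inequalities define a bounded set, all C-stationary points and multipliers remain bounded, and dummy variables and constraints may be added. For feasible LPCCs with a bounded linear constraint set and bounded multipliers, (1) two problems can be joined if and only if their feasible sets are simple homotopy equivalent; (2) the least number of stationary points of a nondegenerate start problem is the least number of cells in a complex of that simple homotopy type; (3) a start problem with one stationary point exists if and only if the feasible set is contractible, and a probability-one homotopy then reaches a C-stationary point along a curve of finite length; and (4) the existence of such a start problem is undecidable, and the size it requires has no computable bound, even when the complementarity matrix is the identity. No constraint qualification or strict complementarity is assumed in (1)–(3).

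**Key words.** complementarity, C-stationarity, probability-one homotopy, simple homotopy type, start system, undecidability

**AMS subject classifications.** 90C33, 65H20, 90C31, 57Q10, 03D35

## 1. Introduction.

Linear programs with linear complementarity constraints model bilevel, inverse, and piecewise linear optimization problems [8]. Their feasible sets are unions of polyhedra, and the usual constraint qualifications fail. Smoothing methods generally lead to C-stationary points [6, 22]. Recent work obtains stronger stationarity by examining branches of the feasible set [9, 17], and follows the index of a stationary point through a regularization [12].

Watson, Billups, Mitchell, and Easterling [26] applied probability-one homotopy theory [4, 25] to LPCCs. Their convergence theorem needs a rank condition that excludes biactive feasible points. It also assumes that one of two multiplier vectors stays bounded along the zero curve. They close by proposing a tailored homotopy, which would deform an LPCC with a unique, easily found solution into the given one. They identify two difficulties: keeping the intermediate problems solvable and keeping the zero curves bounded.

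That proposal is informal. It is read here as asking for a path of LPCCs along which the whole set of C-stationary points and multipliers is bounded. A bound on the whole zero set is the customary hypothesis of a homotopy convergence theorem. Dummy variables and constraints are allowed, so the answer does not depend on the size of a particular formulation.

With this reading, and with the linear inequalities defining a bounded set as in [26], the question has a complete answer. For an LPCC with bounded multipliers, a tailored homotopy exists exactly when the feasible set is contractible. For other nonempty feasible sets, the smallest possible number of nondegenerate start solutions is determined exactly. This number plays the role that a root count plays for polynomial start systems. However, no algorithm decides whether one start solution suffices, and no computable function bounds the size of the homotopy when it does.

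The closest earlier results are stability theorems. Guddat, Jongen, and Rückmann [7] showed that the Mangasarian–Fromovitz condition preserves a compact feasible set up to homeomorphism. Jongen, Rückmann, and Shikhman treated stability [11] and Morse theory [10] for complementarity constraints, again under constraint qualifications. Ralph and Stein [19] studied C-stationary points in one-parameter families of quadratic problems and derived homotopy methods. The invariance theorem below needs no constraint qualification, only a bound on the multipliers for one path of objectives. It also has a converse, which constructs the homotopy.

Several ideas come from elsewhere. The converse uses the uniqueness of stable thickenings due to Mazur [13] and Wall [24], and ridge function approximation [18]. Minimizing the number of critical points under continuation was studied for gradient flows by Reineck [20]. The passage from undecidability to uncomputably large deformations follows Nabutovsky's argument for algebraic hypersurfaces [16].

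Section 2 fixes notation and lists the topological tools. Section 3 defines the homotopies and two auxiliary constructions, and section 4 proves the theorems. Section 5 gives examples, and section 6 discusses the scope of the results.

## 2. Notation.

Let $E^n$ denote real $n$-dimensional Euclidean space, $|\cdot|$ the Euclidean norm, and $t_+=\max(t,0)$. Vector inequalities are componentwise. Smooth means $C^\infty$, and $\partial$ applied to a function denotes the Clarke gradient.

### 2.1. Stationarity conditions.

With $z=(x,y)\in E^n\times E^m$, the problem is

$$
\text{(LPCC)}\qquad
\begin{aligned}
\min\quad & c^tz\\
\text{subject to}\quad & g(z):=Ax+By-f\ge 0,\\
& 0\le y\perp w(z):=q+Nx+My\ge 0,
\end{aligned}
$$

where $g$ has $k$ components and $m=0$ is allowed. An LPCC $P$ of size $(n,m,k)$ is identified with its data, and $F(P)$ denotes its feasible set. **Every LPCC in this paper is required to satisfy**

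$$
\text{(B)}\qquad Ax+By\ge0\ \Longrightarrow\ (x,y)=0 .
$$

When $\{g\ge0\}$ is nonempty, (B) says that it is bounded. Condition (B) is open. Over a compact set of data satisfying it, the sets $\{g\ge-\delta\}$ are uniformly bounded for each $\delta$.

**Definition 1.** A *multiplier* at $z\in F(P)$ is a vector $\pi=(u,\alpha,\beta)\in E^k\times E^m\times E^m$ such that, for all $i$ and $j$,

$$
u_j\ge0,\qquad u_jg_j(z)=0,\qquad \alpha_iy_i=0,\qquad \beta_iw_i(z)=0,\qquad \alpha_i\beta_i\ge0 .
$$

Put

$$
L(\pi)=\sum_j u_j\nabla g_j+\sum_i\alpha_i\nabla y_i+\sum_i\beta_i\nabla w_i .
$$

If $L(\pi)=c$, then $(z,\pi)$ is a *stationary pair* and $z$ is a *stationary point*. The problem has *bounded multipliers* if its stationary pairs form a bounded set.

This is C-stationarity [22]. Because the constraint functions are affine, every local minimizer is stationary [27].

**Definition 2.** $P$ is *regular* if $L(\pi)\neq0$ for every nonzero multiplier at every feasible point. A stationary point is *nondegenerate* if

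- the gradients of those $g_j,y_i,w_i$ that vanish there form a basis of $E^{n+m}$;
- $u_j>0$ whenever $g_j=0$;
- $\alpha_i\beta_i>0$ whenever $y_i=w_i=0$.

$P$ is *nondegenerate* if all its stationary points are.

Regularity is the Mangasarian–Fromovitz condition of [11], extended to inequalities. It holds for almost all $(f,q)$, since a dependence among active gradients imposes a nontrivial linear equation on $(f,q)$. Nondegeneracy is meant as in [10, 19], so biactive pairs are permitted.

### 2.2. Topological tools.

Write $X\simeq_sY$ if the finite complexes $X$ and $Y$ are simple homotopy equivalent, that is, related by finitely many elementary collapses and expansions. The following facts are used.

(T1) Homeomorphisms of finite complexes are simple [3]. A homotopy equivalence is simple if each component has trivial or infinite cyclic fundamental group. Simple homotopy equivalences can be glued. In particular, if $X\simeq_sY$, then attaching a cell to $X$ gives the simple homotopy type of $Y$ with one cell attached [5].

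(T2) Let a function be affine on each simplex of a finite simplicial complex, and let $\omega$ differ from all its vertex values. Then its sublevel set at $\omega$ collapses to the subcomplex spanned by the vertices with value below $\omega$. (It is a regular neighborhood of that subcomplex [21].)

(T3) A compact smooth $h$-cobordism of dimension at least six with zero Whitehead torsion is a product. This is the $s$-cobordism theorem [15].

The next lemma is a Lipschitz form of the standard flow argument [7].

**Lemma 0.** *Let $h_s(z)$ be continuous in $(s,z)\in[0,1]\times E^d$ and locally Lipschitz in $z$, and let the sets $V_s=\{h_s\le0\}$ be uniformly bounded. Suppose that whenever $h_s(z)=0$ there is a compact convex set $G\not\ni0$, each neighborhood of which contains $\partial h_{s'}(z')$ for all $(s',z')$ sufficiently near $(s,z)$. Then all the sets $V_s$ are homeomorphic.*

*Proof.* Fix $s$ and let $Z=\{h_s=0\}$. Separate each $G$ from $0$ and use a partition of unity. This gives a smooth, compactly supported vector field $v$ with $\zeta^tv(z)\le-1$ for all $\zeta\in\partial h_{s'}(z)$, all $z$ near $Z$, and all $s'$ near $s$.

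Near $Z$, each such $h_{s'}$ decreases at rate at least one along the flow of $v$. For small $\tau>0$, the flow therefore identifies $Z\times[-\tau,\tau]$ with a neighborhood of $Z$. For $s'$ close to $s$, the function $h_{s'}$ has the sign of $h_s$ outside $Z\times(-\tau,\tau)$. It has exactly one zero on each arc $\{z\}\times(-\tau,\tau)$, and this zero depends continuously on $z$.

Reparametrize each arc piecewise linearly, fixing its ends and moving $0$ to that zero. This maps $V_s$ homeomorphically onto $V_{s'}$. Hence the homeomorphism type is locally constant in $s$. ∎

## 3. Bounded homotopies.

**Definition 3.** A *bounded homotopy* is a continuous path $P(\lambda)$, $0\le\lambda\le1$, of LPCCs of one size such that the stationary pairs of all the $P(\lambda)$ lie in one bounded set.

**Definition 4.** A *padding* of $P$ is obtained by adding finitely many items of the following kinds, and then renumbering variables, pairs, and inequalities:

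- an idle variable $\xi$, with cost $1$ and constraints $-1\le\xi\le1$;
- an idle pair $0\le\eta\perp1+\eta\ge0$, with cost $0$ and constraints $-1\le\eta\le1$;
- an idle inequality $1\ge0$.

Write $P\sim Q$ if a padding of $P$ and a padding of $Q$ are joined by a bounded homotopy.

Three observations follow.

(O1) Padding preserves the stationary pairs, up to appending fixed entries. It also preserves regularity, nondegeneracy, and the simple homotopy type of the feasible set. A whole homotopy can be padded, so $\sim$ is an equivalence relation on LPCCs with bounded multipliers.

(O2) A path of regular LPCCs is a bounded homotopy. Otherwise, normalizing an unbounded sequence of stationary multipliers would give, in the limit, a nonzero multiplier with $L(\pi)=0$. The same limit argument shows that the regular LPCCs form an open set. Regularity does not depend on $c$.

(O3) An inequality that holds strictly on $F(P)$ can be introduced by joining it linearly to an idle inequality. The feasible set and the multipliers do not change along this path.

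### 3.1. The residual.

Define

$$
r(z)=\max\Big\{0,\ \max_j\big(-g_j(z)\big),\ \max_i\big|\min(y_i,w_i(z))\big|\Big\},\qquad U_t=\{r\le t\}.
$$

Each $U_t$ is a finite union of polytopes, and $U_0=F(P)$. If $r(z)=t>0$, let $\Pi(z)$ be the set of $\pi=(u,\alpha,\beta)$ with $\|\pi\|_1=1$, $u\ge0$, and

$$
\begin{aligned}
u_j\ne0&\ \Longrightarrow\ g_j(z)=-t,\\
\alpha_i\ne0&\ \Longrightarrow\ y_i=\min(y_i,w_i)=-t\operatorname{sgn}\alpha_i,\\
\beta_i\ne0&\ \Longrightarrow\ w_i=\min(y_i,w_i)=-t\operatorname{sgn}\beta_i .
\end{aligned}
$$

This set is a face of the unit $\ell_1$ ball, and its elements satisfy $\alpha_i\beta_i\ge0$.

Near $z$, and for nearby data, $r$ is a continuous selection from the affine functions that are active at $z$. The gradients of these functions have convex hull $-L(\Pi(z))$. This set therefore controls $\partial r$ in the way Lemma 0 requires.

Suppose the data, the points, and elements $\pi\in\Pi(z)$ converge. If the limiting residual is positive, the limit of $\pi$ belongs to $\Pi$ at the limit point. If it is zero, the limit of $\pi$ is a multiplier of norm one there.

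### 3.2. Hinge systems.

A *system* on $E^d$ is a list $\Phi=(\phi_1,\dots,\phi_p)$ of functions presented as

$$
\phi_j(z)=h_j(z)+\sum_i b_{ji}\,\ell_i(z)_+ ,
$$

with $h_j$ smooth and with finitely many affine functions $\ell_i$, called hinges. If $h_j$ is affine, $\phi_j$ is a *hinge function*. A *hinge system* consists of hinge functions.

Let $S(t)$ be $\{0\}$, $[0,1]$, or $\{1\}$ according as $t<0$, $t=0$, or $t>0$. Put

$$
D\phi_j(z)=\Big\{\nabla h_j(z)+\sum_i b_{ji}s_i\nabla\ell_i\ \Big|\ s_i\in S(\ell_i(z))\Big\},\qquad V(\Phi)=\{\max_j\phi_j\le0\}.
$$

The map $D\phi_j$ has compact convex values and a closed graph, and it contains $\partial\phi_j$.

The system is *regular on a cube* $\Gamma=[-R,R]^d$ if every $z\in V(\Phi)\cap\Gamma$ is interior to $\Gamma$ and satisfies

$$
0\notin\operatorname{conv}\bigcup\{D\phi_j(z)\mid\phi_j(z)=0\}.
$$

It is *regular* if it is regular on all large cubes.

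An *isotopy* is a family $\Phi_s$, $0\le s\le1$, of regular systems with fixed hinges and uniformly bounded sets $V(\Phi_s)$, in which $b_{ji}$, $h_j$, and $\nabla h_j$ are continuous in $(s,z)$. Two systems are *isotopic* if an isotopy joins them after unused hinges and constant functions $-1$ are appended and the lists are reordered.

(O4) Isotopic systems have homeomorphic sets $V$. This is Lemma 0 applied to $\max_j\phi_j$.

(O5) Let $\Phi_s$ be an isotopy with all $V(\Phi_s)$ interior to $\Gamma$. Then there is $\varepsilon>0$ with the following property. Suppose that, for some $s$ and throughout $\Gamma$, each $\tilde\phi_j$ is within $\varepsilon$ of $\phi_{s,j}$ and $D\tilde\phi_j$ lies in the $\varepsilon$-neighborhood of $D\phi_{s,j}$. Then $\tilde\Phi$ is regular on $\Gamma$. Indeed, counterexamples with $\varepsilon\to0$ would accumulate at a violation of regularity on $\Gamma$ for some $\Phi_s$.

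(O6) A hinge system that is regular on $\Gamma$ defines an LPCC $P(\Phi)$ with $M=I$, arbitrary objective, and constraints

$$
0\le\eta_i\perp\eta_i-\ell_i(z)\ge0,\qquad h_j(z)+\sum_ib_{ji}\eta_i\le0,\qquad z\in\Gamma,\qquad|\eta_i|\le R',
$$

where $R'>\max_i\max_\Gamma(\ell_i)_+$. Feasibility forces $\eta_i=\ell_i(z)_+$. So the feasible set is homeomorphic to $V(\Phi)\cap\Gamma$, and the bounds on $z$ and $\eta$ are inactive.

Every multiplier satisfies $\beta_i=s_i(\alpha_i+\beta_i)$ for some $s_i\in S(\ell_i(z))$. For an objective $c^tz$, the equation $L(\pi)=c$ reads

$$
\alpha_i+\beta_i=\sum_ju_jb_{ji},\qquad c+\sum_ju_j\Big(\nabla h_j+\sum_ib_{ji}s_i\nabla\ell_i\Big)=0. \tag{3.1}
$$

With $c=0$, regularity of $\Phi$ gives $u=0$, and then $\alpha=\beta=0$. Hence $P(\Phi)$ is regular.

(O7) For a regular hinge system, $\Gamma$ is always taken to contain $V(\Phi)$ in its interior. Then the objective and the bounds can be changed along paths of regular LPCCs. An unused hinge $\ell$ can also be added along such a path: take an idle pair, enlarge its bounds, and deform $1+\eta$ linearly to $\eta-\ell(z)$. So the class of $P(\Phi)$ under $\sim$ does not depend on these choices.

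## 4. Existence and convergence theorems.

### 4.1. What a bounded homotopy preserves.

**Lemma 1.** *For every LPCC $P$, all sufficiently small $\delta>0$ have the following property.*

(a) *For each $z\in U_\delta$ there is $\bar z\in F(P)$ such that each of $g_j,y_i,w_i$ with absolute value at most $\delta$ at $z$ vanishes at $\bar z$.*

*Any $\delta$ with property* (a) *also satisfies the following.*

(b) *If $0<r(z)\le\delta$ and $\pi\in\Pi(z)$, then $L(\pi)\ne0$. If moreover $K>0$ exceeds $\|\pi'\|_1$ for all stationary pairs $(z',\pi')$, then $L(\pi)\ne\theta c$ for $0\le\theta\le1/K$.*

(c) *$U_t\simeq_sF(P)$ for $0<t\le\delta$.*

*Proof.* Suppose (a) fails at points $z^l$ for a sequence $\delta_l\to0$. Pass to a subsequence along which $z^l$ converges and the set of functions with absolute value at most $\delta_l$ is constant. The limit is feasible and serves as $\bar z$ for every $z^l$, a contradiction.

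For (b), property (a) shows that $\pi$ is a multiplier at $\bar z$. The definition of $\Pi(z)$ gives

$$
L(\pi)^t(\bar z-z)=r(z)\,\|\pi\|_1>0 .
$$

If $L(\pi)=\theta c$ with $0<\theta\le1/K$, then $(\bar z,\pi/\theta)$ is a stationary pair whose multiplier has norm at least $K$. This is impossible.

By (b) and Lemma 0, the sets $U_t$ with $0<t\le\delta$ are homeomorphic. Triangulate $U_\delta$ so that $r$ is affine on simplices. By (T2), $U_t$ collapses to $F(P)$ for small $t$, and (T1) gives (c). ∎

**Theorem 1.** *Along a bounded homotopy, the simple homotopy type of $F(P(\lambda))$ is constant. In particular, if one $P(\lambda)$ is feasible, then every $P(\lambda)$ has an optimal solution.*

*Proof.* Let $K>0$ exceed the $\ell_1$ norms of all stationary multipliers along the path. Fix $\lambda_0$ and take $\delta$ from Lemma 1 for $P(\lambda_0)$. For $\lambda$ sufficiently near $\lambda_0$, the problem $P(\lambda)$ satisfies

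$$
L(\pi)\ne c/K\qquad\text{if }0<r(z)\le\delta,\ \ \pi\in\Pi(z), \tag{4.1}
$$

$$
L(\pi)\ne\theta c\qquad\text{if }r(z)=\delta,\ \ \pi\in\Pi(z),\ \ 0\le\theta\le1/K. \tag{4.2}
$$

To see this, take a convergent sequence of counterexamples with $\lambda\to\lambda_0$. If the limiting residual is positive, the limit contradicts Lemma 1(b). It can be zero only for (4.1). In that case $K\pi$ converges to a stationary multiplier of $P(\lambda_0)$ of norm $K$, which is again a contradiction.

By (4.2) with $\theta=0$, Lemma 0 applies to $r-\delta$ with parameter $\lambda$. Thus $U_\delta(\lambda)$ is homeomorphic to $U_\delta(\lambda_0)$.

Now fix such a $\lambda$. The number $\delta$ need not satisfy Lemma 1 for $P(\lambda)$, and the topology of $U_t(\lambda)$ may change as $t$ decreases. Choose $t<\delta$ that does satisfy Lemma 1 for $P(\lambda)$. Then (4.2) also holds where $r(z)=t$. The objective provides a different route from $U_t(\lambda)$ to $U_\delta(\lambda)$. Put

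$$
p(z)=r(z)+c^tz/K,\qquad h_\omega=\min\{\,r-t,\ \max\{r-\delta,\ p-\omega\}\,\}.
$$

The set $\{h_\omega\le0\}$ is contained in $U_\delta(\lambda)$. It equals $U_t(\lambda)$ for very negative $\omega$ and $U_\delta(\lambda)$ for large $\omega$.

If $h_\omega(z)=0$, then $t\le r(z)\le\delta$. When both inequalities are strict, $h_\omega=p-\omega$ locally, and one takes $G=c/K-L(\Pi(z))$. This set omits $0$ by (4.1). Otherwise take

$$
G=\{\theta c-L(\pi)\mid0\le\theta\le1/K,\ \pi\in\Pi(z)\}.
$$

This convex set contains the gradients of all nearby pieces of $r$ and $p$, and it omits $0$ by (4.2).

Lemma 0 now shows that $U_t(\lambda)$ and $U_\delta(\lambda)$ are homeomorphic. Therefore

$$
F(P(\lambda))\simeq_sU_t(\lambda)\cong U_\delta(\lambda)\cong U_\delta(\lambda_0)\simeq_sF(P(\lambda_0)).
$$

By (T1), the simple homotopy type is locally constant, hence constant. The last assertion follows because the feasible sets are compact. ∎

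Thus the first difficulty raised in [26], solvability for all $\lambda$, is settled once the second, boundedness, is.

### 4.2. Construction of bounded homotopies.

The first step is an elastic relaxation, in the spirit of [1]. For $\delta$ as in Lemma 1, let $\Phi_P$ be the hinge system on $E^{n+m}$ with functions

$$
-g_j-\delta,\qquad \pm\big(y_i-(y_i-w_i)_+\big)-\delta .
$$

**Lemma 2.** *The system $\Phi_P$ is regular, and $V(\Phi_P)\simeq_sF(P)$. If $P$ has bounded multipliers, then $P\sim P(\Phi_P)$ by a homotopy that begins with a line segment and is regular except possibly at its initial point.*

*Proof.* Since $y_i-(y_i-w_i)_+=\min(y_i,w_i)$, one has $V(\Phi_P)=U_\delta$. Where $r(z)=\delta$, the convex hull of the active sets $D\phi_j(z)$ is $-L(\Pi(z))$. Lemma 1 gives the first two claims.

Pad $P$ with $m$ idle variables $\xi$. For $0\le t\le\delta$, let $P_t$ be the problem

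$$
\begin{aligned}
\min\quad&c^tz+\textstyle\sum_i\xi_i\\
\text{subject to}\quad&g(z)\ge-t,\qquad-1\le\xi\le1,\qquad 0\le y-t\xi\perp w(z)-t\xi\ge0 .
\end{aligned}
$$

In the variables $(x,\xi,\eta)$, where $\eta=y-t\xi$, this is an LPCC satisfying (B). Its data are affine in $t$, and $P_0$ is the padded problem.

Multipliers are unaffected by a linear change of variables, so use the variables $(z,\xi)$. The $z$ component of the stationarity equation is $L(\pi)=c$. Here $z\in U_t$, and $\pi$ is supported on functions with absolute value at most $t$ at $z$. By Lemma 1(a), $(\bar z,\pi)$ is a stationary pair of $P$, so $\pi$ is uniformly bounded. At most one bound on $\xi_i$ is active, and its multiplier is $|1+t(\alpha_i+\beta_i)|$. Hence $P_t$ is a bounded homotopy.

In the variables $(x,y,\eta)$, the constraints of $P_\delta$ are

$$
g(z)\ge-\delta,\qquad|y_i-\eta_i|\le\delta,\qquad0\le\eta\perp\eta-(y-w(z))\ge0,
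$$

up to positive scaling of inequalities. These are the constraints of $P(\Phi_P)$ without its inactive bounds. So $P_\delta$ is regular by (O6), and the same argument applies to $P_t$ for every $t>0$.

The change of variables can be made continuously, through the coordinates $(x,(1-s)\xi+sy,\eta)$ for $0\le s\le1$. Rescale the inequalities, and add the inactive bounds by (O3). All these paths are regular. ∎

The next lemma is the usual ridge function construction [18], with attention to $D\phi$.

**Lemma 3.** *Let $h$ be smooth, $\Gamma$ a cube, and $\varepsilon>0$. There is a hinge function $\phi$ such that $|\phi(z)-h(z)|<\varepsilon$ and $|\zeta-\nabla h(z)|<\varepsilon$ for all $z\in\Gamma$ and $\zeta\in D\phi(z)$. Its hinges can be chosen not to vanish on a given finite set.*

*Proof.* Approximate $h$ in $C^1(\Gamma)$ by a polynomial. Powers of linear forms span the polynomials, so this polynomial is a finite sum of terms $p(a^tz)$ with $p$ univariate and $a\ne0$.

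Interpolate each $p$ piecewise linearly on a fine grid that avoids the finitely many prescribed values. Write the interpolant with one hinge per knot. For that term, $D$ consists of the multiples of $a$ by numbers between the two adjacent slopes. Values and slopes converge uniformly as the grids are refined. ∎

**Lemma 4.** *If two regular hinge systems $\Phi$ and $\Psi$ are isotopic, then paddings of $P(\Phi)$ and $P(\Psi)$ are joined by a path of regular LPCCs.*

*Proof.* Take an isotopy $\Phi_s$, together with $\Gamma$ and $\varepsilon$ from (O5). Partition $[0,1]$ so finely that the smooth parts and their gradients vary by less than $\varepsilon/2$ on $\Gamma$ over each subinterval.

At each interior node, replace the smooth parts by hinge functions from Lemma 3 with tolerance $\varepsilon/2$. At the two end nodes they are already affine. Interpolate these replacements linearly between nodes, and keep the original hinge terms.

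This gives a continuous family of hinge systems with one finite list of hinges. Each is regular on $\Gamma$ by (O5). Now apply (O6) and (O7), noting that constant functions $-1$ correspond to idle inequalities. ∎

A *defining function* is a smooth $h$ that has $0$ as a regular value and a compact *domain* $W=\{h\le0\}$. It is a regular system by itself. Two defining functions of the same domain are isotopic along the segment between them. Hence ambient isotopic domains have isotopic defining functions.

For a system $\Phi$ on $E^d$, let $\Phi^{[e]}$ be the system on $E^d\times E^e$ obtained by appending the functions $\pm\xi_i-1$, $i=1,\dots,e$. This operation preserves isotopy. For hinge systems it corresponds, up to inactive bounds, to padding $P(\Phi)$ with $e$ idle variables.

**Lemma 5.** *Every regular system $\Phi$ is isotopic to a defining function $h$. For such an $h$, the system $\Phi^{[e]}$ is isotopic to $h(z)+\kappa|\xi|^2$ for every $\kappa>0$.*

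*Proof.* Append $|z|^2-R^2$, with $R$ large, by joining it linearly to $-1$. This keeps the sets in the next two steps bounded.

First replace each $t_+$ by $(t+\sqrt{t^2+\sigma^2})/2$. As $\sigma\to0$, the new functions converge uniformly to the $\phi_j$. Limits of their gradients, at points tending to $z$, belong to $D\phi_j(z)$. For small $\sigma$, the segment from the old system to the new one is therefore an isotopy: violations of regularity would accumulate at a violation for $\Phi$. So the $\phi_j$ may be assumed smooth.

Next let $h=\sigma\log\sum_j\exp(\phi_j/\sigma)$, so that $0\le h-\max_j\phi_j\le\sigma\log p$. Consider the functions $(1-s)\phi_j+sh$. Their feasible set lies in $V(\Phi)$. For $s<1$, an active index at a feasible point maximizes $\phi_j$ there. Also $\nabla h$ is a convex combination of the $\nabla\phi_j$. As $\sigma\to0$ along a convergent sequence of points, the weights vanish on indices that are not maximal at the limit.

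The same limit argument shows that this segment is an isotopy for small $\sigma$. It ends at $(h,\dots,h)$, and all but one copy of $h$ can be joined linearly to $-1$.

For the second claim, varying $\kappa$ is an isotopy, so assume $\kappa>\max_W(-h)$. Consider the systems

$$
\big(h(z)+s\kappa|\xi|^2,\ \pm\xi_i-1\big),\qquad 0\le s\le1 .
$$

Suppose a convex combination of active gradients vanishes. Its inner product with $(0,\xi)$ shows that the bounds on $\xi$ have zero weight and that $s\kappa|\xi|^2=0$. Then $h(z)=0$ and $\nabla h(z)=0$, which is impossible. So this family is an isotopy. At $s=1$ the first inequality forces $|\xi|<1$, and the other functions can be joined linearly to $-1$. ∎

The following is a form of the Mazur–Wall uniqueness theorem for thickenings [13, 24]. A proof is included because an isotopy is needed.

**Lemma 6.** *Let $h_0$ and $h_1$ define nonempty domains $W_0\subset E^{d_0}$ and $W_1\subset E^{d_1}$ with $W_0\simeq_sW_1$. For all $\kappa_0,\kappa_1>0$, the functions*

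$$
H_0=h_0(z_0)+\kappa_0(|z_1|^2+|\xi|^2),\qquad H_1=h_1(z_1)+\kappa_1(|z_0|^2+|\xi|^2)
$$

*are isotopic on $E^{d_0}\times E^{d_1}\times E^6$.*

*Proof.* Choose a smooth simple homotopy equivalence $\chi:W_0\to W_1$ with image in the interior, and extend it smoothly to $E^{d_0}$. The constants $\kappa_i$ may be varied freely, so take $\kappa_0$ large and $\kappa_1$ small. The shears

$$
(z_0,z_1,\xi)\mapsto(z_0,\ z_1+s\chi(z_0),\ \xi)
$$

then move $\{H_0\le0\}$ to a domain $X_0$ in the interior of $X_1=\{H_1\le0\}$.

Each $X_i$ is the product of $W_i$ with a disk, with the corner rounded. Under the resulting simple equivalences, the inclusion $X_0\subset X_1$ corresponds to $\chi$. It is therefore simple.

Let $Y=X_1\setminus\operatorname{int}X_0$. The core $W_i$ has codimension at least six in $X_i$, and its complement can be pushed radially into $\partial X_i$. General position then shows that the inclusions $\partial X_i\subset X_i$ and $Y\subset X_1$ induce bijections on components and isomorphisms on fundamental groups.

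Work in one component. Excision in universal covers gives

$$
H_*(\tilde Y,\partial\tilde X_0)=H_*(\tilde X_1,\tilde X_0)=0 .
$$

So $\partial X_0\subset Y$ is a homotopy equivalence. Its relative cellular chain complex is that of $X_0\subset X_1$, so its torsion is zero. By Poincaré–Lefschetz duality, $\partial X_1\subset Y$ is also a homotopy equivalence.

By (T3), $Y$ is a product. Thus $X_1$ is $X_0$ with a collar attached, and the two domains are ambient isotopic. ∎

These lemmas give the classification.

**Theorem 2.** *Let $P$ and $Q$ be feasible LPCCs satisfying* (B) *and having bounded multipliers. Then*

$$
P\sim Q\quad\Longleftrightarrow\quad F(P)\simeq_sF(Q).
$$

*When these hold, the homotopy can be chosen polygonal in the data and regular for $0<\lambda<1$.*

*Proof.* Necessity follows from Theorem 1 and (O1).

Conversely, Lemma 2 gives $P\sim P(\Phi_P)$ and $Q\sim P(\Phi_Q)$. By Lemma 5 and (O4), $\Phi_P$ and $\Phi_Q$ are isotopic to defining functions of simple homotopy equivalent domains. By Lemmas 5 and 6, suitable systems $\Phi_P^{[e]}$ and $\Phi_Q^{[e']}$ are isotopic after renumbering variables. Lemma 4 joins the corresponding LPCCs.

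The resulting path begins and ends with line segments and is regular in between. The regular LPCCs form an open set, so the middle part can be made polygonal. ∎

### 4.3. Optimal start problems.

Let $\nu(X)$ be the least number of cells in a finite CW complex that is simple homotopy equivalent to $X$. The cell attachment in the next lemma parallels [10], but no constraint qualification is assumed at nonstationary points.

**Lemma 7.** *If $Q$ is nondegenerate with $s$ stationary points, then $\nu(F(Q))\le s$. If $Q$ has bounded multipliers and exactly one stationary point, degenerate or not, then $F(Q)$ is contractible.*

*Proof.* In both cases $Q$ has bounded multipliers. Let $Q_\omega$ be $Q$ with the extra inequality $c^tz\le\omega$, whose multiplier is $u_0$. A stationary pair of $Q_\omega$ satisfies $L(\pi)=(1+u_0)c$, so its point is stationary for $Q$. If $\omega$ is not a stationary value of $Q$, it follows that $u_0=0$. By Theorem 1, the simple homotopy type of $F(Q_\omega)$ is constant on intervals free of stationary values.

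If there is only one stationary point, it is the unique minimizer. By (T2), $F(Q_\omega)$ collapses to that point for $\omega$ just above the minimum. This proves the second claim.

For the first claim, triangulate $F(Q)$ linearly, with the stationary points among the vertices. For each of the finitely many active sets, the possible vectors $L(\pi)$ form a closed set, namely a finite union of polyhedral cones. So a small change of $c$ creates no stationary points, and it preserves the nondegenerate ones. Hence $c$ may be assumed to take distinct values at the vertices.

By (T2), passing a stationary vertex $\bar z$ amounts to attaching the cone on its lower link. Near $\bar z$ the active functions are coordinates. In these coordinates $F(Q)$ is a product of half-lines $\{g_j\ge0\}$ and bent lines $\{0\le y_i\perp w_i\ge0\}$, and

$$
c^t(z-\bar z)=\sum_j u_jg_j+\sum_{i\text{ biactive}}(\alpha_iy_i+\beta_iw_i).
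$$

Each term has a strict constant sign away from the origin of its factor. Suppose $e$ terms are negative. Shrinking the other factors retracts the part where $c^t(z-\bar z)<0$ onto a copy of $E^e\setminus\{0\}$.

The lower link is thus homotopy equivalent to the sphere $S^{e-1}$, which is empty if $e=0$. By (T1), attaching its cone has the same simple homotopy effect as attaching one $e$-cell. Starting from the empty sublevel set, this produces $s$ cells. ∎

**Lemma 8.** *For every nonempty finite CW complex $X$ with $s$ cells, there is a nondegenerate LPCC $Q$ with exactly $s$ stationary points and $F(Q)\simeq_sX$.*

*Proof.* First build a smooth domain $W\simeq_sX$ with $s$ handles, one cell at a time. A $0$-cell contributes a disjoint ball. Suppose $W\subset E^d$ represents the cells attached so far. Products with intervals make $d$ as large as needed.

By general position, the next attaching map is represented by an embedded sphere in $\operatorname{int}W\times\{0\}$. This sphere bounds a neatly embedded disk in $E^d\times[0,\infty)$. Add a tubular neighborhood of the disk to $W\times[-1,0]$ and round the corners. This adds one handle, and (T1) gives the required simple homotopy type.

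The final domain $W\subset E^d$ has a defining function $h$ whose critical points in $W$ are $s$ nondegenerate interior points $p_1,\dots,p_s$ [14]. Fix a cube $\Gamma$ containing $W$ in its interior. It remains to make $h$ piecewise linear without creating stationary points.

At $p_l$, choose orthonormal affine coordinates $\zeta_1,\dots,\zeta_d$, centered there, that diagonalize the Hessian. Let $\sigma_i$ be the signs of the eigenvalues. The vector field $v=(\sigma_i\zeta_i)_i$ satisfies $v^t\nabla h\ge0$ near $p_l$, because the quadratic part of $v^t\nabla h$ is positive definite. This persists under small rotations of the coordinates. So no $\zeta_i$ need vanish at any other $p_{l'}$.

Put $k_l=\sum_i\sigma_i|\zeta_i|$, written with $|\zeta_i|=2(\zeta_i)_+-\zeta_i$. Choose a smooth $\vartheta$ that agrees near each $p_l$ with $\sum_{l'\ne l}k_{l'}$, which is affine there. Let $\tilde\phi$ approximate $h-\varepsilon\vartheta$ as in Lemma 3, with tolerance $\varepsilon/2$ and with no hinge vanishing at any $p_l$. Define

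$$
\phi=\tilde\phi+\varepsilon\sum_lk_l .
$$

On $\Gamma$, both $\phi-h$ and $D\phi-\nabla h$ are $O(\varepsilon)$. For small $\varepsilon$, (O5) and Lemma 0, applied to the segment from $h$ to $\phi$, show that $W'=\{z\in\Gamma\mid\phi(z)\le0\}$ is homeomorphic to $W$. Also $\phi(p_l)<0$, and $0\notin D\phi$ on $W'$ outside fixed small neighborhoods of the $p_l$.

Within the neighborhood of $p_l$, every $\gamma\in D\phi(z)$ satisfies

$$
\gamma^tv\ \ge\ \varepsilon\|\zeta\|_1-\tfrac{\varepsilon}{2}|\zeta|\ >\ 0\qquad(z\ne p_l).
$$

At $p_l$ itself, $D\phi(p_l)$ is a translate of $\varepsilon[-1,1]^d$ by a vector of norm less than $\varepsilon/2$. So it contains $0$, and the corresponding slopes $s_i$ of the $d$ vanishing hinges lie in $(0,1)$.

Let $Q$ be the LPCC constructed as in (O6) for

$$
\min\ \tau\quad\text{subject to}\quad\phi(z)\le\tau\le0,\quad z\in\Gamma,
$$

with inactive bounds on $\tau$. Its feasible set collapses vertically to a copy of $W'$. By (3.1), the multiplier of $\phi(z)\le\tau$ is at least one. The stationary points are therefore exactly the feasible points with $\tau=\phi(z)$ and $0\in D\phi(z)$. These are the $s$ points over the $p_l$.

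At each of them, the active functions are one inequality, both members of $d$ pairs, and one member of every other pair. Their number equals the number of variables. They determine $z$, then $\eta$, then $\tau$, so their gradients form a basis. The inequality has multiplier $1$, and the biactive pairs have $\alpha_i\beta_i=4\varepsilon^2s_i(1-s_i)>0$. ∎

Let $P_*$ denote the linear program $\min\{\xi\mid-1\le\xi\le1\}$.

**Theorem 3.** *Let $P$ be a feasible LPCC satisfying* (B) *and having bounded multipliers. The least number of stationary points of a nondegenerate LPCC $Q\sim P$ is $\nu(F(P))$. Moreover, the following are equivalent:*

(i) *$P\sim Q$ for some $Q$ with exactly one stationary point;*

(ii) *$P\sim P_*$;*

(iii) *$F(P)$ is contractible.*

*Proof.* Theorem 2 and Lemma 7 give the lower bound and the implication (i)⇒(iii). Lemma 8 and Theorem 2 show that the bound is attained. By (T1), a contractible finite complex has the simple homotopy type of an interval, so Theorem 2 gives (iii)⇒(ii). Finally, (ii)⇒(i) is immediate. ∎

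### 4.4. The probability-one homotopy map.

Let $P$ satisfy the hypotheses of Theorem 3, with $F(P)$ contractible. Take a polygonal bounded homotopy $P(\lambda)$ from a padding of $P_*$ to a padding of $P$. Reparametrize it to be $C^2$ and piecewise polynomial. As in [6], smooth the minimum by

$$
\psi_\sigma(s,t)=\tfrac12\Big(s+t-\sqrt{(s-t)^2+\sigma^2}\Big).
$$

With $\sigma=\varepsilon(1-\lambda)$, $|a|<1$, and all data evaluated at $\lambda$, define

$$
\rho_a(\lambda,z,u,v)=
\begin{bmatrix}
c-\sum_ju_j\nabla g_j-\sum_iv_i\nabla_z\psi_\sigma(y_i,w_i(z))\\[2pt]
\big(\psi_\sigma(u_j,g_j(z))\big)_j\\[2pt]
\big(\psi_\sigma(y_i,w_i(z))\big)_i
\end{bmatrix}-\sigma a .
$$

Let $K$ exceed $\|z\|_1+\|\pi\|_1$ for all stationary pairs along the path, and let $\mathcal B=\{\|(z,u,v)\|_1\le K\}$.

**Theorem 4.** *Let $P$ satisfy* (B)*, have bounded multipliers, and have a contractible feasible set. For all sufficiently small $\varepsilon>0$ and almost all $a$ with $|a|<1$, the map $\rho_a(0,\cdot)$ has exactly one zero in $\mathcal B$. The zero curve $\gamma$ starting there stays in $[0,1)\times\mathcal B$, and the Jacobian matrix of $\rho_a$ has full rank along it. The curve has finite length and converges to a point $(1,\bar z,\bar u,\bar v)$. Deleting the idle coordinates of $\bar z$ gives a stationary point of $P$.*

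*Proof.* One has $\nabla_z\psi_\sigma(y_i,w_i)=\theta_i\nabla y_i+(1-\theta_i)\nabla w_i$ with $0<\theta_i<1$. Put $\alpha_i=\theta_iv_i$ and $\beta_i=(1-\theta_i)v_i$. Then $\alpha_i\beta_i\ge0$ and $|\alpha_i|+|\beta_i|=|v_i|$.

Consider a bounded sequence of zeros with $\sigma\to0$. Along a subsequence, $(\lambda,z,u,\alpha,\beta)$ converges. In the limit, $\min(u_j,g_j)=0$ and $\min(y_i,w_i)=0$. Also $\theta_i\to0$ if the limiting $y_i$ is positive, and $\theta_i\to1$ if the limiting $w_i$ is positive. So the limit is a stationary pair of $P(\lambda)$.

It follows that, for small $\varepsilon$ and all $|a|\le1$, no zero lies on $[0,1)\times\partial\mathcal B$. It also follows that the zeros in $\mathcal B$ at $\lambda=0$ are close to the unique stationary pair of the padded $P_*$.

That pair is strictly complementary and has no biactive indices. Near it the equations extend smoothly to $\sigma=0$, where they form a nonsingular linear system. The implicit function theorem gives exactly one zero, with nonsingular Jacobian matrix in $(z,u,v)$.

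For $\lambda<1$, the map is $C^2$ and its derivative in $a$ is $-\sigma I$. By the parametrized Sard theorem [4], zero is a regular value of $\rho_a$ for almost all $a$. The zeros in $[0,1)\times\mathcal B$ then form a one-dimensional manifold that is closed in this set and has exactly one boundary point. The component $\gamma$ of that point is a half-open arc, along which $\lambda\to1$.

The curve is bounded and semialgebraic, so it has finite length and converges. By the second paragraph, its limit is stationary. ∎

If $\bar z$ has no biactive pair, the feasible set is locally a polyhedron, and $\bar z$ is a local minimizer.

### 4.5. The size of a tailored homotopy.

Two further results are needed. By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible (see the appendix of [23]). On the other hand, first-order statements over the reals are decidable, and the connected components of a semialgebraic set are path connected and computable [2].

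Let $\mathcal C$ be the class of feasible regular LPCCs satisfying (B), with rational data and $M=I$. For $P\in\mathcal C$, let $\operatorname{size}(P)$ be the least value of $n+m+k$ for a bounded homotopy from an LPCC with exactly one stationary point to a padding of $P$. Set $\operatorname{size}(P)=\infty$ if there is none.

**Theorem 5.** *No algorithm decides, for $P\in\mathcal C$, whether $\operatorname{size}(P)$ is finite. No computable function of the bit length of $P$ bounds $\operatorname{size}(P)$ on the instances for which it is finite.*

*Proof.* Let $\Delta$ be a nonempty finite simplicial complex. After barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. Introduce $x_i$ for each vertex and $y_{ij}$ for each nonadjacent pair $i<j$, and impose

$$
x\ge0,\qquad\sum_ix_i=1,\qquad y_{ij}=x_i,\qquad0\le y_{ij}\perp x_j\ge0 .
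$$

Write each equation as two inequalities. This gives an LPCC $Q$ satisfying (B), with $F(Q)$ homeomorphic to $\Delta$.

Property (a) of Lemma 1 is a first-order statement. A valid $\delta$ is therefore found by testing $1,\frac12,\frac14,\dots$. So $P_\Delta=P(\Phi_Q)$, with rational bounds and objective, is computable from $\Delta$. By Lemma 2 and (O6), $P_\Delta\in\mathcal C$ and $F(P_\Delta)\simeq_s\Delta$. By Theorem 3, $\operatorname{size}(P_\Delta)$ is finite exactly when $\Delta$ is contractible. This proves the first claim.

For a fixed size $(n,m,k)$, consider the semialgebraic set

$$
\mathcal E=\{(Q,K)\mid Q\text{ satisfies (B), and }\|\pi\|_1\le K\text{ for all its stationary pairs}\}.
$$

A path in $\mathcal E$ projects to a bounded homotopy. Conversely, a bounded homotopy lifts to $\mathcal E$ with $K$ constant.

There are finitely many paddings of $P$ of this size. A homotopy of the required kind exists exactly when some component of $\mathcal E$ contains both a point over one of these paddings and a point over an LPCC with exactly one stationary point. This condition is decidable.

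Hence the inequality $\operatorname{size}(P)\le s$ is decidable, given $P$ and $s$. A computable bound on the finite values would then decide finiteness, contrary to the first claim. ∎

## 5. Examples.

In the first example no padding is needed. Let $M$ be a P-matrix, and let the linear inequalities consist of a bounded, strictly feasible system $Ax\ge f$ together with large bounds on $|y_i|$. Join $(q,N,M)$ linearly to $(\mathbf 1,0,I)$.

Every matrix on this segment is a P-matrix. So $y$ is a continuous function of $(\lambda,x)$, and sufficiently large bounds are never active. If $L(\pi)=0$, then $\alpha=-M^t\beta$, and hence $\beta_i(M^t\beta)_i\le0$ for all $i$. This forces $\beta=\alpha=0$, and strict feasibility gives $u=0$. The segment is therefore a bounded homotopy to a linear program. Theorem 5 shows how much changes once inequalities couple $x$ and $y$, even with $M=I$.

The remaining examples use the problems $P_\Delta$ from the proof of Theorem 5. Counting nondegenerate stationary points with the signs $(-1)^e$ from Lemma 7 gives only the Euler characteristic. Theorems 2 and 3 detect more.

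- If $\Delta$ is the real projective plane, the Euler characteristic is one, as for a linear program. However, its Betti numbers modulo two sum to three, and $\nu(\Delta)=3$. Every nondegenerate start problem has at least three stationary points, and three suffice.
- If $\Delta$ is the Poincaré homology sphere with an open ball removed, it has the homology of a point. It is not simply connected, so no start problem has a single stationary point.
- The lens spaces $L(7,1)$ and $L(7,2)$ are homotopy equivalent but not simple homotopy equivalent [5]. No padding allows the corresponding LPCCs to be joined by a bounded homotopy.

## 6. Conclusions.

For feasible LPCCs with a bounded linear constraint set and bounded multipliers, the simple homotopy type of the feasible set is the only invariant of bounded homotopies, once padding is allowed. It determines the least number of nondegenerate start solutions. One start solution suffices exactly for contractible feasible sets. In that case probability-one convergence follows without a rank condition or strict complementarity.

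Theorem 5 limits the search in [26] for verifiable hypotheses. Any decidable sufficient condition for a bounded homotopy from a single start solution misses some problems that have one. Likewise, any construction that terminates on every input fails on some such problem, since otherwise its output sizes would give a computable bound.

These negative conclusions depend on Definition 3. They do not exclude homotopies that leave the class of LPCCs, that violate (B) on the way, or that keep only one chosen curve bounded. The positive conclusions concern C-stationarity, so a limit with biactive pairs need not be a local minimizer. A natural next question is which classes of problems, beyond the first example of section 5, admit bounded homotopies of polynomial size.

## REFERENCES

[1] M. Anitescu, P. Tseng, and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: Global convergence and stationarity properties*, Math. Program., 110 (2007), pp. 337–371.

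[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] T. A. Chapman, *Topological invariance of Whitehead torsion*, Amer. J. Math., 96 (1974), pp. 488–497.

[4] S. N. Chow, J. Mallet-Paret, and J. A. Yorke, *Finding zeros of maps: Homotopy methods that are constructive with probability one*, Math. Comp., 32 (1978), pp. 887–899.

[5] M. M. Cohen, *A Course in Simple-Homotopy Theory*, Springer, New York, 1973.

[6] F. Facchinei, H. Jiang, and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints*, Math. Program., 85 (1999), pp. 107–134.

[7] J. Guddat, H. Th. Jongen, and J.-J. Rückmann, *On stability and stationary points in nonlinear optimization*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 36–56.

[8] J. Hu, J. E. Mitchell, J.-S. Pang, and B. Yu, *On linear programs with linear complementarity constraints*, J. Global Optim., 53 (2012), pp. 29–51.

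[9] Z. Hu, X. Liu, S. Zeng, and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[10] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, *MPCC: Critical point theory*, SIAM J. Optim., 20 (2009), pp. 473–484.

[11] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, *On stability of the feasible set of a mathematical problem with complementarity problems*, SIAM J. Optim., 20 (2009), pp. 1171–1184.

[12] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[13] B. Mazur, *Differential topology from the point of view of simple homotopy theory*, Publ. Math. Inst. Hautes Études Sci., 15 (1963), pp. 5–93.

[14] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton University Press, Princeton, NJ, 1965.

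[15] J. Milnor, *Whitehead torsion*, Bull. Amer. Math. Soc., 72 (1966), pp. 358–426.

[16] A. Nabutovsky, *Nonrecursive functions in real algebraic geometry*, Bull. Amer. Math. Soc. (N.S.), 20 (1989), pp. 61–65.

[17] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[18] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer., 8 (1999), pp. 143–195.

[19] D. Ralph and O. Stein, *The C-index: A new stability concept for quadratic programs with complementarity constraints*, Math. Oper. Res., 36 (2011), pp. 504–526.

[20] J. F. Reineck, *Continuation to the minimal number of critical points in gradient flows*, Duke Math. J., 68 (1992), pp. 185–194.

[21] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer, Berlin, 1972.

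[22] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[23] M. Tancer, *Recognition of collapsible complexes is NP-complete*, Discrete Comput. Geom., 55 (2016), pp. 21–38.

[24] C. T. C. Wall, *Classification problems in differential topology IV: Thickenings*, Topology, 5 (1966), pp. 73–94.

[25] L. T. Watson, *Theory of globally convergent probability-one homotopies for nonlinear programming*, SIAM J. Optim., 11 (2000), pp. 761–780.

[26] L. T. Watson, S. C. Billups, J. E. Mitchell, and D. R. Easterling, *A globally convergent probability-one homotopy for linear programs with linear complementarity constraints*, SIAM J. Optim., 23 (2013), pp. 1167–1188.

[27] J. J. Ye, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, J. Math. Anal. Appl., 307 (2005), pp. 350–369.
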